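\documentclass[aip,amsmath,amssymb,reprint]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{booktabs}

\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Central-Difference Proof of the Vanishing Gradient Theorem for Stiff Neural Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Training a stiff neural differential equation requires the parameter derivatives of a numerical solution. For a linear mode, these are controlled by the derivative $R'(z)$ of the solver's stability function. Fronk and Petzold showed that A-stability forces $R'(z)=O(|z|^{-1})$ in sectors about the negative real axis, with faster decay when $R$ is rational. Their proof uses Cauchy's integral formula for the first statement and a case-by-case expansion of the quotient rule for the second. In this paper, we obtain both from one elementary inequality, which bounds a derivative by a central difference, by choosing two step lengths. The argument uses no integration and no formula for $R'$. We also correct a misprint in the definition of the sector, replace the example offered for the sharpness of the rate $|z|^{-1}$, which does not attain that rate, and identify the best constants.
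\end{abstract}

\maketitle

\begin{quotation}
A stable solver responds only weakly when the rate of a very fast process is changed, and this makes such rates hard to learn from data. We give a short explanation. In the complex plane, the slope of an analytic function at the center of a disk never exceeds its steepest difference quotient across a diameter. Stability keeps the differences bounded, while stiffness leaves room for a very large disk. The slope must therefore be small. Most solvers in use also approach a limit at infinite stiffness. Their differences then shrink as well, and the same reasoning gives their faster rates of decay.
\end{quotation}

\section*{Introduction}

Vanishing gradients were first recognized as an obstacle to training deep and recurrent networks \cite{hochreiter,bengio}. They arise for a different reason in neural ordinary differential equations (neural ODEs) \cite{chen}, where the loss is differentiated through a numerical solver. Stiff models \cite{kim} call for solvers with strong stability properties, and Fronk and Petzold \cite{FP} showed that these properties limit the sensitivity of the solution to fast decay rates. Chuharski et al.\ \cite{chuharski} have since examined how derivative matching and collocation can avoid the difficulty.

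The main theorem of Ref.~\onlinecite{FP} has three parts: a bound on $R'(z)$ for every A-stable stability function, faster rates for rational functions, and a claim of sharpness. The first part is proved there by a contour integral. The second is proved by comparing leading terms in $(P'Q-PQ')/Q^2$ according to the degrees of $P$ and $Q$. A textbook alternative also uses two separate arguments, namely the Schwarz--Pick lemma \cite{BM} on the half-plane and termwise differentiation of the Laurent series at infinity. Estimates of both kinds are standard in the rational approximation of semigroups; see Eqs.~(1.5), (1.6) and (3.10) of Ref.~\onlinecite{BGT}. For the third part, Ref.~\onlinecite{FP} offers $1/(1-\beta z)$ as an example of decay like $|z|^{-1}$. Its derivative is $\beta/(1-\beta z)^2$, however, so that part needs a different proof.

In this work, we derive all the upper bounds from a single comparison between $R'(z)$ and a central difference. The step length $-\re z$ gives the general bound, and the step length $|z|/2$ gives all the rational rates at once. A perturbation of backward Euler supplies the missing example.

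The tools are classical. The central-difference inequality is a form of the diameter estimate of Landau and Toeplitz \cite{LT,BMMPR}, and we prove it by the device of Schmidt and Carath\'eodory for Schwarz's lemma \cite{BMMPR}. Disks of radius proportional to $|z|$ are the usual means of differentiating an asymptotic estimate, as in Ritt's theorem \cite{ritt,olver}. Our perturbation uses an imaginary power, the familiar covering map of an annulus (see Example~5.1 of Ref.~\onlinecite{BMMPR}). What we contribute is the reduction of the theorem's bounds to one inequality and the repair of its sharpness claim.

\section*{Background}

On the test equation $\dot y=\lambda y$, a one-step scheme with step $h$ produces $y_1=R(z)y_0$, where $z=h\lambda$. Hence
\[
\frac{\partial y_1}{\partial\lambda}=h\,y_0\,R'(z).
\]
A-stability means that $|R|\le1$ on the closed left half-plane \cite{HW}. We call a function analytic on a closed set if it has a convergent Taylor expansion about each point of that set.

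The only fact we need about analytic functions is the maximum principle: \emph{if $D$ is analytic on $|w|\le\rho$, then $|D|$ attains its maximum on $|w|=\rho$.} To show that no integral is hidden here, we recall the proof of d'Alembert and Argand (see Ref.~\onlinecite{oliveira} for this approach). Take a maximum point $w_0$ farthest from $0$, and suppose that $|w_0|<\rho$. By this choice $D$ is not constant near $w_0$, so
\[
D(w_0+\varepsilon)=D(w_0)+b\varepsilon^j+O(|\varepsilon|^{j+1})
\]
with $b\ne0$ and $j\ge1$. Choose the direction of $\varepsilon$ so that $b\varepsilon^j$ points along $D(w_0)$, or arbitrarily if $D(w_0)=0$. For small $\varepsilon$ this increases $|D|$, a contradiction.

\section*{Exact Sensitivity and the Choice of Sector}

The exact flow has $R(z)=R'(z)=e^z$, and this example shows that the sector in Ref.~\onlinecite{FP} is misprinted. It is defined there by $\re z<0$ and $|\arg(-z)|\le\pi-\delta$, with $0<\delta<\pi/2$. That set is the whole open left half-plane. The stated bound $1/(|z|\cos\delta)$ fails on it, because $|R'(-1+it)|=1/e$ for all real $t$.

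The original proof relies on the inequality $-\re z\ge|z|\cos\delta$, which describes the sector
\[
S_\delta=\{z\ne0:\ |\arg(-z)|\le\delta\}.
\]
This is the printed angular condition with $|\arg z|\ge\pi-\delta$ in place of $|\arg(-z)|\le\pi-\delta$, and we adopt it. The rational rates will be proved in all directions, so they hold on the printed set as well.

\section*{Universal Bound on the Decay of Stability Function Derivatives}

We now state and prove the theorem of Ref.~\onlinecite{FP}. As in the original proof, sharpness refers to the rates of decay. The best constants are found in the next section.

\subsection*{Theorem (Universal Bound for A-stable Schemes)}

Assume that
\begin{enumerate}
\item $R$ is analytic on the half-plane $\re z\le0$,
\item $|R|\le1$ on that half-plane,
\item $R(0)=R'(0)=1$.
\end{enumerate}

(a) Whenever $\re z<0$,
\[
|R'(z)|\le\frac{1}{-\re z}.
\]
In particular, for $0<\delta<\pi/2$ and $z\in S_\delta$,
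\[
|R'(z)|\le\frac{1}{|z|\cos\delta}.
\]

(b) Let $R=P/Q$, where $P$ and $Q$ are polynomials of degrees $m$ and $n$. Then $m\le n$, and uniformly in all directions as $|z|\to\infty$,
\[
R'(z)=
\begin{cases}
O(|z|^{-2}), & m=n,\\
O(|z|^{m-n-1}), & m<n.
\end{cases}
\]

(c) None of these rates can be improved. The rate in (b) is attained for every pair $0\le m\le n$ with $n\ge1$, and the terms of degree $m+n-1$ in the numerator $Q^2R'$ cancel exactly when $m=n$. The rate in (a) is attained by a function satisfying 1--3 for which $|zR'(z)|$ lies between two positive constants for all large $z$ with $\re z\le0$.

\subsection*{Proof}

Let $f$ be analytic on the closed disk of radius $\rho$ about $z$. The central difference
\[
D(w)=\frac{f(z+w)-f(z-w)}{2w}
\]
is analytic on $|w|\le\rho$, since its numerator vanishes at $w=0$, and $D(0)=f'(z)$. By the maximum principle,
\begin{equation}\label{eq:cd}
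|f'(z)|\le\max_{|w|=\rho}\frac{|f(z+w)-f(z-w)|}{2\rho}.
\end{equation}

\emph{Part (a).} Take $f=R$ and $\rho=-\re z$. The disk lies in the closed left half-plane, so the numerator in \eqref{eq:cd} is at most $2$ and $|R'(z)|\le1/\rho$. On $S_\delta$ we have $\rho\ge|z|\cos\delta$.

\emph{Part (b).} At infinity $|R|$ has order $|z|^{m-n}$, so assumption 2 forces $m\le n$. Thus $R$ has a finite limit $c$. As $R$ is rational and not constant,
\[
R(z)-c\sim a z^{-k},\qquad a\ne0,\quad k\ge1,
\]
where $k=n-m$ if $m<n$. Take $\rho=|z|/2$ with $|z|$ large. Every point of the disk has modulus at least $|z|/2$, so the disk contains no poles and $R=c+O(|z|^{-k})$ on it. The constant $c$ drops out of the difference in \eqref{eq:cd}, leaving
\begin{equation}\label{eq:rate}
R'(z)=O(|z|^{-k-1}).
\end{equation}
This proves all the upper bounds.

\emph{Part (c), rational functions.} As $x\to+\infty$, the mean value inequality gives
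\begin{align*}
x\max_{[-2x,-x]}|R'|&\ge|R(-x)-R(-2x)|\\
&\sim|a|(1-2^{-k})\,x^{-k}.
\end{align*}
Since $R'$ is rational, its order in \eqref{eq:rate} is therefore exact. So $Q^2R'$ has degree $2n-k-1$, which equals $m+n-1$ if $m<n$ and is smaller if $m=n$. Each pair of degrees occurs for
\[
R(z)=\frac{(1+z/N)^m}{(1-z/N)^n},\qquad N=m+n.
\]
This function is $1+z+O(z^2)$ near $0$, and it satisfies 1 and 2 because $|1-z/N|\ge\max(1,|1+z/N|)$ when $\re z\le0$. For $m=n$ it equals $(-1)^n(1+N^2/z)+O(|z|^{-2})$ at infinity, so $k=1$.

\emph{Part (c), general functions.} Let $s=1/(1-z)$ be the backward Euler function, and put
\begin{equation}\label{eq:slow}
R(z)=s+\tfrac1{10}(1-s)^2s^{i},
\end{equation}
with the principal power $s^i=e^{i\log s}$. For $\re z<1$ we have $\re s>0$. Hence $R$ is analytic there, and $|s^i|=e^{-\arg s}$ lies between $1/5$ and $5$, since $e^{\pi/2}<5$. The added term has a double zero at $z=0$, so $R(0)=R'(0)=1$. For $\re z\le0$,
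\[
|s|^2+|1-s|^2=\frac{1+|z|^2}{|1-z|^2}\le1,
\]
and consequently
\[
|R|\le|s|+\tfrac12(1-|s|^2)=1-\tfrac12(1-|s|)^2\le1.
\]
Finally, $ds/dz=s^2$ gives $R'(z)=\tfrac{i}{10}s^{1+i}+O(|s|^2)$. Thus $|zR'(z)|=\tfrac1{10}|s^i|+o(1)$ as $z\to\infty$ in the closed left half-plane, which completes the proof. \hfill$\square$

\section*{Analytical Results for Best Constants and Standard Schemes}

The proof above does not depend on this section, which records two more uses of \eqref{eq:cd}.

\subsubsection*{Best Constants}

Although the rates in part (a) are sharp, both bounds can be halved. This is a known consequence of the Schwarz--Pick lemma \cite{BM}, and it follows from \eqref{eq:cd} after the usual change of variable. For $z=x+it$ with $x<0$, set
\[
f(w)=R\Bigl(it+x\,\frac{1+w}{1-w}\Bigr),\qquad |w|<1.
\]
The fraction has positive real part, so $f$ is analytic and $|f|\le1$. Also $f'(0)=2xR'(z)$. Applying \eqref{eq:cd} at the origin and letting $\rho\to1$ yields
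\begin{equation}\label{eq:best}
|R'(z)|\le\frac{1}{-2\re z},
\end{equation}
and hence $|R'(z)|\le1/(2|z|\cos\delta)$ on $S_\delta$.

No smaller constant is possible under assumptions 1--3. Given $\delta$, let $\theta=(1+i\tan\delta)/2$, so that $\theta+\bar\theta=1$, and consider the $\theta$-method
\[
R(z)=\frac{1+\bar\theta z}{1-\theta z},\qquad R'(z)=\frac{1}{(1-\theta z)^2}.
\]
Its pole lies in the right half-plane and $|1-\theta z|^2-|1+\bar\theta z|^2=-2\re z$, so it satisfies 1--3. At $z=-1/\bar\theta$ we have
\[
\arg(-z)=\delta,\quad -2\re z=|\theta|^{-2},\quad |R'(z)|=|\theta|^2.
\]
Both halved bounds are therefore equalities at this point.

The theorem does not require $R$ to be real on the real axis, but that requirement would improve neither \eqref{eq:best} nor the rate $|z|^{-1}$. The trapezoid rule, $\theta=1/2$, attains \eqref{eq:best} at $z=-2$. In \eqref{eq:slow} we may replace $s^i$ by $\cos(\log s)=(s^i+s^{-i})/2$, whose modulus is also below $5$. Assumptions 1--3 follow as before, and now $R'(z)=-\tfrac1{10}s\sin(\log s)+O(|s|^2)$. Hence $\limsup|zR'(z)|=1/10$ along the negative real axis.

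\subsubsection*{Standard Schemes}

The derivation of \eqref{eq:rate} needs only that $R$ be analytic and equal to $c+O(|z|^{-k})$ on the disk of radius $|z|/2$ about $z$. The exponent $k$ need not be an integer. Each algebraic rate that Ref.~\onlinecite{FP} obtains by explicit differentiation can thus be read from $R$ itself, as in Table~\ref{tab:rates}. This includes the two-step method BDF2, which the theorem does not cover. For $|z|>3$, the disk avoids the points $-1/2$ and $3/2$, so either branch of the BDF2 amplification factor is analytic on it, and \eqref{eq:rate} holds with $k=1/2$.

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l@{\hskip 2em}l@{\hskip 2em}r@{\hskip 2em}l@{\hskip 2em}l}
\toprule
Method & $R(z)$ & $c$ & $R(z)-c$ & Decay of $R'(z)$\\
\midrule
Backward Euler & $1/(1-z)$ & $0$ & $\sim-1/z$ & $O(|z|^{-2})$\\
Trapezoid, 2nd order rational & $(2+z)/(2-z)$ & $-1$ & $\sim-4/z$ & $O(|z|^{-2})$\\
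Radau3 & $(6+2z)/(6-4z+z^2)$ & $0$ & $\sim2/z$ & $O(|z|^{-2})$\\
Radau5 & $(60+24z+3z^2)/(60-36z+9z^2-z^3)$ & $0$ & $\sim-3/z$ & $O(|z|^{-2})$\\
3rd order rational & $(12+6z+z^2)/(12-6z+z^2)$ & $1$ & $\sim12/z$ & $O(|z|^{-2})$\\
BDF2 & $(2+\sqrt{1+2z})/(3-2z)$ & $0$ & $O(|z|^{-1/2})$ & $O(|z|^{-3/2})$\\
\bottomrule
\end{tabular}
\caption{The algebraic decay rates of Ref.~\onlinecite{FP}, recovered from Eq.~\eqref{eq:rate} without computing a derivative.}
\label{tab:rates}
\end{table*}

\section*{Discussion}

The upper bounds of the vanishing gradient theorem are instances of one fact: on a disk whose radius is comparable to $|z|$, differentiation gains a factor $|z|^{-1}$. A-stability corresponds to $k=0$, the trapezoid and Radau methods to $k=1$, and BDF2 to $k=1/2$.

The original proof was already short, and the saving lies mainly in what a proof has to use. Inequality \eqref{eq:cd} replaces both the contour integral and the analysis of the quotient rule, and it rests only on Taylor expansion and the existence of a maximum. The cancellation for equal degrees needs no calculation, because a difference does not see the constant $R(\infty)$. In comparison with the route through the Schwarz--Pick lemma, parts (a) and (b) need neither a conformal map nor a second method at infinity. The rest of our proof concerns sharpness, which the original example did not establish.

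The example \eqref{eq:slow} also clarifies the practical meaning of the rate $|z|^{-1}$. It is the true worst case under assumptions 1--3, but by part (b) no rational stability function attains it. For an A-stable Runge--Kutta method, the one-step sensitivity to a fast linear mode always decays at least as fast as $|z|^{-2}$.

\end{document}
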